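# Stratification Without Knowing the Strata: The Round Complexity of Removing System Induced Bias in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stratified sampling removes the bias that time-varying client availability causes in federated learning, provided that the server knows each client's group and that the clients of a group are equally likely to be available. We drop both conditions and determine the optimal number of training rounds up to logarithmic factors. Suppose that the losses are $\mu$-strongly convex with condition number $\kappa$, that exact local gradients can be computed, and that every client is available at least once in any $\tau$ consecutive rounds. Suppose also that the clients form $K\ge2$ hidden groups, each represented in every round, within which the Hessians differ by at most $\delta$. We prove that $\tilde\Theta\big(\sqrt\kappa+\tau(\sqrt{\delta/\mu}+\min\{K,\sqrt\kappa\})\big)$ rounds are necessary and sufficient. If the groups are known, $\min\{K,\sqrt\kappa\}$ is replaced by one. The upper bound is attained by a deterministic algorithm that needs no data statistics, no separation between groups, and no knowledge of $K$, $\delta$, or $\tau$. The lower bound holds for all randomized algorithms, even when every group is large and its members have identical losses.**

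***Index Terms*—Federated learning, system induced bias, hidden groups, stratified sampling, round complexity**

## I. Introduction

In federated learning (FL) [1], a server minimizes the average loss of many clients, only some of which can be reached in a given round. When availability is correlated with data, the reachable clients misrepresent the population. The resulting *system induced bias* is listed as an open problem in [2].

Tang and Wong [3] quantified this bias and removed it with stratified sampling. Their FedSS algorithm exploits the fact that a group of similar clients can be present in every round even though each member is rarely present. Their analysis assumes that the server knows the groups and that the members of a group are equally likely to be available. They left open both diverse availability within a group and online detection of the groups without data statistics.

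Existing methods for irregular availability mostly treat each client separately. Gu *et al.* [4] reuse stale updates. Ying *et al.* [5] obtain linear convergence under unknown participation probabilities, and Xiang *et al.* [6] handle non-stationary probabilities. If every client returns within $\tau$ rounds, running Nesterov's method [7] and waiting for all clients at each step takes $\tilde O(\tau\sqrt\kappa)$ rounds. The method of Kovalev *et al.* [8] improves on this when *all* clients are similar.

Other works use groups. ClusterSVRG [9] and ClusterFedVARP [10] take the clusters as an input. The closest work is by Wang and Xu [11], who replace an absent client by a similar "friend" discovered online. Their guarantee needs a similarity gap between friends and non-friends, as well as frequent joint participation of every pair of clients. It also leaves a residual error unless friends give identical updates. To our knowledge, the optimal convergence rate with hidden groups was not known.

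We study three questions:

- For how long can hidden groups prevent the removal of the bias?
- Can an algorithm match this limit using only ordinary loss and gradient reports?
- What is knowledge of the groups worth?

One might expect a few passes over the population to reveal the groups. However, two groups can agree at every model tried so far and differ at the next one. For the first question, we turn this into a lower bound using a sequence of binary trees. The server can see every branch, but it cannot tell which branch the majority of the clients follows.

For the second question, we do not try to recover the true groups. The server trains with its current strata and audits the result. A failed audit exposes one step at which some client was badly represented. A girth argument shows that this happens only $O(K)$ times.

The contributions are the following.

- **Lower bound.** For $K\le\sqrt\kappa$, no algorithm can halve the initial error in fewer than $\tilde\Omega(\tau K)$ rounds (Theorem 1).
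- **Algorithm.** Our hidden-strata algorithm, FedHS, converges in $\tilde O(\sqrt\kappa+\tau K^\star)$ rounds, where $K^\star\le\lceil\sqrt\kappa\rceil$ measures how well the population can be stratified (Theorem 2). For example, when $K^\star=O(1)$ and $\tau\approx\sqrt\kappa$, this is $\tilde O(\sqrt\kappa)$, whereas waiting for all clients gives $\tilde O(\kappa)$.
- **Value of knowing the groups.** We obtain the minimax complexity for both hidden and known groups (Corollary 1). Up to logarithms, knowledge of the groups is worth nothing when $K\le\sqrt{\delta/\mu}$.
- **Label skew.** We obtain the optimal rate under label distribution skew without collecting the label histograms used in [3] (Proposition 2).

Several tools are borrowed. The gradient estimator is of the type used in [9], [10]. The accelerated step and the outer loop follow [12] and [13]. Extracting a witness from a failed accelerated run is in the spirit of [14], and the girth argument is that of greedy spanners [15]. The lower bound uses split chains [16], dead zones with random directions [17], and a soft projection [18].

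Section II gives the model. Section III states the lower bounds and the algorithm, which Section IV analyzes. Section V treats label skew, and Section VI concludes. The lower bounds are proved in the Appendix.

## II. System Model

### A. FL Process with Arbitrary Client Availability

Client $n\in\mathcal N=\{1,\dots,N\}$ has a loss $f_n$ on a Euclidean space, and $F=\frac1N\sum_nf_n$ has minimizer $\omega^\star$. The server learns the nonempty set $\mathcal A_t$ of available clients at the start of round $t$.

**Assumption 1.** *Each $f_n$ is $\mu$-strongly convex and $\beta$-smooth. We write $\kappa=\beta/\mu$.*

**Assumption 2.** *Every client is available at least once in any $\tau$ consecutive rounds.*

In round $t$, the server sends arbitrary messages to any clients in $\mathcal A_t$. Each of them makes at most $B$ adaptively chosen queries $x\mapsto(f_n(x),\nabla f_n(x))$ and sends an arbitrary reply. These queries are the only access to the losses. Our algorithm uses $B=1$, and our lower bounds allow any finite $B$.

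A *census* at $x$ queries each client at $x$ the first time that it becomes available. It lasts at most $\tau$ rounds.

### B. Hidden Groups

Let $d(n,n')$ be the Lipschitz constant of $\nabla f_n-\nabla f_{n'}$. For twice differentiable losses, this is the largest spectral norm of the difference of the Hessians. It is a pseudometric. Moreover, $d\le\beta$, because $x\mapsto\nabla f_n(x)-\frac\beta2x$ is $\frac\beta2$-Lipschitz.

**Definition 1.** *A $(K,\delta)$-stratification is a partition of $\mathcal N$ into at most $K$ groups, each of which has $d$-diameter at most $\delta$ and intersects every $\mathcal A_t$. The stratification number $K^\star$ is the least $K$ for which a $(K,\mu K^2)$-stratification exists.*

The partition with one group shows that $K^\star\le\lceil\sqrt\kappa\rceil$, so the definition adds no assumption. If a $(K,\delta)$-stratification exists, then

$$K^\star\le\min\big\{\lceil\sqrt\kappa\rceil,\ \max\{K,\lceil\sqrt{\delta/\mu}\rceil\}\big\}.\tag{1}$$

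Nothing is required of distances between groups, or of which members of a group are available.

### C. Performance Metric

Given $\omega_0$ and $\epsilon\in(0,1/4]$, the goal is a model $\omega_T$ with

$$F(\omega_T)-F(\omega^\star)\le\epsilon\,\big(F(\omega_0)-F(\omega^\star)\big).\tag{2}$$

The *round complexity* of a class of instances is the least $T$ for which some randomized algorithm achieves (2) with probability at least $2/3$ on every instance of the class, in every dimension. Let $\Lambda=\ln(\kappa/\epsilon)$. A tilde hides factors polylogarithmic in $\kappa$, $1/\epsilon$, $N$, $B$, and $\tau$.

## III. System Induced Bias and FedHS Algorithm

### A. Persistence of the Bias

**Theorem 1** (Hidden Groups)**.** *Let $K\le\sqrt\kappa$ and $N\ge K^2$. Set*

$$m=\lceil\log_2(1000NB\tau\kappa^4)\rceil,\qquad h=\lfloor K/(64m^2)\rfloor,$$

*and suppose that $h\ge1$. There is an availability sequence satisfying Assumption 2 such that, for every algorithm, some losses satisfying Assumption 1 have the following properties.*

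1. *They admit a $(K,0)$-stratification in which every group has at least $N/K$ members, all with the same loss.*
2. *With probability at least $4/5$, the output after $h\tau$ rounds satisfies $F(\omega_{h\tau})-F(\omega^\star)\ge\frac12(F(\omega_0)-F(\omega^\star))$.*

**Remark 1.** In Theorem 1, the server can query every one of the distinct losses in every round, and it may know the availability sequence in advance. It lacks only the assignment of the absent clients to the groups.

The next bounds follow from standard chain arguments [16], [17]. We prove them in our model for completeness.

**Proposition 1** (Known Groups)**.** *Let $N\ge4$ and $0\le\delta\le\beta$. Even if the stratification is revealed, the round complexity is at least*

- *(a) $\tau$, for instances with a $(1,0)$-stratification;*
- *(b) $\lfloor\sqrt{\kappa/384}\rfloor$, for instances with a $(2,0)$-stratification;*
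- *(c) $\tau\lfloor\sqrt{\delta/(1536\mu)}\rfloor$, for instances with a $(1,\delta)$-stratification.*

### B. FedHS Algorithm

FedHS receives only $\mu$, $\beta$, $\epsilon$, and $\omega_0$. It tries the guesses $K=1,2,4,\dots$, and for each guess it sets

$$\delta_K=\mu K^2,\qquad\lambda=96\,\delta_K\log_2(2K).$$

It also maintains a pseudometric $\hat d$ on $\mathcal N$, initially zero.

*1) Accelerated step:* Let $G$ be $\sigma$-strongly convex and $M$-smooth. Put $\gamma=\sigma/4$ and $\theta=\sqrt{\gamma/(2M)}<1/2$. From a state $(x,v)$, a step forms $p=(1-\theta)x+\theta v$, obtains an estimate $g$ of $\nabla G(p)$, and moves to

$$v^+=\frac{(1-\theta)v+2\theta p-(\theta/\gamma)g}{1+\theta},\qquad x^+=(1-\theta)x+\theta v^+.\tag{3}$$

The energy of a state relative to a point $u$ is

$$E(x,v;u)=G(x)-G(u)+\tfrac\gamma2\|v-u\|^2.$$

*2) Client sampling:* In a *sampled round* $t$, the server greedily picks a maximal set $\mathcal S\subseteq\mathcal A_t$ whose members are pairwise more than $\delta_K$ apart in $\hat d$. Let $\mathrm{rep}(n)$ be a member of $\mathcal S$ nearest to $n$ in $\hat d$. The guess is abandoned if $|\mathcal S|>K$ or if $\hat d(n,\mathrm{rep}(n))>2\delta_K$ for some $n$. Otherwise, only the clients in $\mathcal S$ are queried.

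*3) Subroutine* $\mathrm{Solve}(y)$: Let $G(x)=F(x)+\frac\lambda2\|x-y\|^2$, with minimizer $\mathrm{prox}(y)$, and take $(\sigma,M)=(\lambda,\beta+\lambda)$.

**Training.** Starting from $(y,y)$, run $J=11+\lceil2\log_2(M/\mu)\rceil$ phases. A phase begins with a census at the current $v$, which is called its *anchor* $a$. It then makes $Q=\lceil1/\theta\rceil$ steps (3), each using one sampled round and the estimate

$$g=\nabla F(a)+\frac1N\sum_{n}r_{\mathrm{rep}(n)}+\lambda(p-y),\qquad r_n=\nabla f_n(p)-\nabla f_n(a).\tag{4}$$

Thus each sampled client is weighted by the size of its current stratum.

**Audit.** Let $(x^j,v^j)$, $0\le j\le J$, be the states at the phase boundaries. Take a census at every $x^j$, and let $\hat x$ be the one with the least value of $G$. Take a census at $u=\hat x-\nabla G(\hat x)/M$ and compute $E^j=E(x^j,v^j;u)$. If $E^j\le E^{j-1}/2$ for all $1\le j\le J$, return $\hat x$.

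**Failure.** Otherwise, use the bisection in Lemma 2 to find a step with

$$\|g-\nabla G(p)\|>\tfrac{\lambda}{16}\|p-a\|.\tag{5}$$

Here $p\ne a$, since (4) is exact at $p=a$. Take a census at this $p$, update

$$\hat d(n,n')\leftarrow\max\Big\{\hat d(n,n'),\ \frac{\|r_n-r_{n'}\|}{\|p-a\|}\Big\}\quad\text{for all }n,n',\tag{6}$$

and report a failure. The update keeps $\hat d$ a pseudometric with $\hat d\le d$, and it never decreases a distance.

*4) Outer loop:* Starting from $(\omega_0,\omega_0)$, make $I=\lceil4\sqrt{\lambda/\mu}\,\ln(3\kappa/\epsilon)\rceil$ steps (3) with $(\sigma,M)=(\mu/2,\lambda)$ and $g=\lambda(p-\mathrm{Solve}(p))$. A failed call is repeated, and the guess is abandoned at its $2K$-th failure. If all $I$ steps are completed, FedHS outputs the final $x$ and stops.

## IV. Convergence Analysis and Comparison

### A. Auditing the Training

**Lemma 1** (One Step)**.** *If $\|g-\nabla G(p)\|\le\frac\gamma4\|p-a\|$ for a point $a$, then for every $u$,*

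$$E(x^+,v^+;u)\le(1-\theta)E(x,v;u)+\tfrac{\theta\gamma}{16}\|a-u\|^2.$$

*Proof.* We have

$$x^+-p=\theta(v^+-v)=(1-\theta)(x-p)+\theta(u-p)+\theta(v^+-u).$$

Smoothness, strong convexity, and $M\theta^2=\gamma/2$ therefore give

$$G(x^+)\le(1-\theta)G(x)+\theta G(u)-2\theta\gamma\|p-u\|^2+\theta\langle\nabla G(p),v^+-u\rangle+\tfrac\gamma4\|v^+-v\|^2.$$

The point $v^+$ minimizes the $(1+\theta)\gamma$-strongly convex function

$$w\mapsto\theta\langle g,w\rangle+\tfrac{(1-\theta)\gamma}2\|w-v\|^2+\theta\gamma\|w-p\|^2.$$

Comparing its values at $v^+$ and $u$ yields

$$\theta\langle g,v^+-u\rangle\le\tfrac{(1-\theta)\gamma}2\big(\|v-u\|^2-\|v^+-v\|^2\big)+\theta\gamma\|p-u\|^2-\tfrac{(1+\theta)\gamma}2\|v^+-u\|^2.$$

Let $e=g-\nabla G(p)$. Combining the two inequalities and using $\theta<1/2$, we get

$$\begin{aligned}E(x^+,v^+;u)-(1-\theta)E(x,v;u)&\le-\theta\gamma\|p-u\|^2-\tfrac{\theta\gamma}2\|v^+-u\|^2-\theta\langle e,v^+-u\rangle\\&\le-\theta\gamma\|p-u\|^2+\tfrac{\theta}{2\gamma}\|e\|^2.\end{aligned}$$

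The claim follows from $\|e\|^2\le\frac{\gamma^2}8(\|p-u\|^2+\|a-u\|^2)$. □

Lemma 1 holds for every comparison point $u$. The server can therefore choose $u$ after training and check the inequality without knowing the minimizer.

**Lemma 2** (Audit)**.** *Let $\lambda\ge\mu$, and let the estimates $g$ used in $\mathrm{Solve}(y)$ be arbitrary. If the audit passes, then*

$$\|\hat x-\mathrm{prox}(y)\|\le\frac{\mu}{32\lambda}\|y-\mathrm{prox}(y)\|.\tag{7}$$

*If it fails, then $\lceil\log_2Q\rceil$ further censuses locate a step satisfying (5).*

*Proof.* By smoothness and the choice of $\hat x$,

$$G(u)+\frac{\|\nabla G(\hat x)\|^2}{2M}\le G(\hat x)\le G(x^j)\quad\text{for all }j.\tag{8}$$

Suppose that the audit passes, and let $\Gamma=G(y)-\min G$. Since $G(u)\le G(y)$, both $u$ and $y$ lie within $\sqrt{2\Gamma/\lambda}$ of $\mathrm{prox}(y)$. Hence

$$E^0\le\Gamma+\frac\lambda8\cdot\frac{8\Gamma}\lambda=2\Gamma\le M\|y-\mathrm{prox}(y)\|^2.$$

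By (8), $\|\nabla G(\hat x)\|^2\le2ME^J\le2^{1-J}ME^0$. Since $\|\hat x-\mathrm{prox}(y)\|\le\|\nabla G(\hat x)\|/\lambda$ and $2^J\ge2048M^2/\mu^2$, we obtain (7).

Now suppose that the audit fails in some phase. Let $E_0,\dots,E_Q$ be the energies of the states of that phase, so that $E_Q>E_0/2$. Put

$$\eta=\tfrac\gamma{16}\|a-u\|^2,\qquad\psi_i=(1-\theta)^{-i}(E_i-\eta).$$

The anchor $a$ is the initial $v$ of the phase, so (8) gives $0\le\eta\le E_0/8$. If $\psi_Q\le\psi_0$, then $E_Q\le(\exp(-1)+1/8)E_0\le E_0/2$, which is false. Thus $\psi_Q>\psi_0$.

One census evaluates any $\psi_i$. Bisect the index range, always keeping a half whose right endpoint has the larger value of $\psi$. This finds $i$ with $\psi_{i+1}>\psi_i$, that is, $E_{i+1}>(1-\theta)E_i+\theta\eta$. By Lemma 1 with $\gamma/4=\lambda/16$, this step satisfies (5). □

### B. Number of Failures

**Lemma 3** (Failures)**.** *A guess $K\ge K^\star$ is never abandoned.*

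*Proof.* Fix a $(K,\delta_K)$-stratification, which exists because $K\ge K^\star$. Since $\hat d\le d$, the set $\mathcal S$ contains at most one client from each group. Every client is within $\delta_K$ of an available member of its group. By maximality, that member is within $\delta_K$ of $\mathcal S$. Hence the sampling rule never abandons the guess.

Suppose that there are $2K$ failures, and write $\varrho=\log_2(2K)$, so that $\lambda/16=6\varrho\delta_K$. The error of (4) is $\frac1N\sum_n(r_{\mathrm{rep}(n)}-r_n)$. By (5) and (6), the $i$-th failure therefore yields a client $n_i$ and its representative $n_i'$ such that

$$\hat d(n_i,n_i')\le2\delta_K\ \text{ before update }i,\qquad\hat d(n_i,n_i')>6\varrho\delta_K\ \text{ after it}.\tag{9}$$

Form a multigraph on the groups, in which edge $i$ joins the groups of $n_i$ and $n_i'$.

This multigraph has a cycle of length at most $2\varrho$. That is clear if it has a loop or parallel edges. Otherwise, repeatedly delete vertices of degree at most two. Deleting all the vertices in this way would remove fewer than $2K$ edges, so a nonempty subgraph of minimum degree at least three remains. From any of its vertices there are at least $2^\varrho>K$ non-backtracking walks of length $\varrho$. Two of them end at the same vertex, and their union contains the required cycle.

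Let $i$ be the earliest edge on this cycle, and consider $\hat d$ just after update $i$. Every other edge $i'$ on the cycle has $\hat d(n_{i'},n_{i'}')\le2\delta_K$ at that time, by (9) and monotonicity. Moving within a group costs at most $\delta_K$. Going around the cycle gives

$$\hat d(n_i,n_i')\le(2\varrho-1)\,2\delta_K+2\varrho\,\delta_K<6\varrho\delta_K,$$

which contradicts (9). □

### C. Precision and Round Complexity

**Theorem 2** (FedHS)**.** *Under Assumption 1, FedHS outputs a model satisfying (2) after $O(K^\star\Lambda^{5/2})$ censuses and $O(\sqrt\kappa\,\Lambda^{7/2})$ sampled rounds. Each sampled round involves fewer than $2K^\star$ clients. Under Assumption 2, the total number of rounds is*

$$O\big(\sqrt\kappa\,\Lambda^{7/2}+\tau K^\star\Lambda^{5/2}\big).$$

*Proof.* We first show that any completed guess gives (2). Let $\Phi(y)=\min_x\{F(x)+\frac\lambda2\|x-y\|^2\}$ be the Moreau envelope of $F$. We use the following standard properties. The function $\Phi$ is $\lambda$-smooth and strongly convex with modulus $\mu\lambda/(\mu+\lambda)\ge\mu/2$. It satisfies $\Phi\le F$, has the same minimizer and minimum as $F$, and has gradient $\lambda(y-\mathrm{prox}(y))$.

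By (7), each outer step has

$$\|g-\nabla\Phi(p)\|\le\frac{\mu}{32\lambda}\|\nabla\Phi(p)\|\le\frac\mu{32}\|p-\omega^\star\|.$$

Apply Lemma 1 to $\Phi$ with $\gamma=\mu/8$ and $a=u=\omega^\star$. Each outer step multiplies the energy by at most $1-\frac14\sqrt{\mu/\lambda}$, and the initial energy is at most $\frac98(F(\omega_0)-F(\omega^\star))$. The output $x$ therefore satisfies

$$F(x)-F(\omega^\star)\le\tfrac\beta2\|x-\omega^\star\|^2\le2\kappa\big(\Phi(x)-\Phi(\omega^\star)\big)\le2\kappa\cdot\tfrac{\epsilon}{3\kappa}\cdot\tfrac98\big(F(\omega_0)-F(\omega^\star)\big).$$

This proves (2).

By Lemma 3, every guess that is tried satisfies $K<2K^\star\le4\sqrt\kappa$. For such a guess, $J=O(\Lambda)$ and $Q=O(\sqrt\kappa/K)$. There are at most $I+2K=O(K\Lambda^{3/2})$ calls to Solve. Each call uses $O(J+\log Q)=O(\Lambda)$ censuses and at most $JQ$ sampled rounds. The guess thus costs $O(K\Lambda^{5/2})$ censuses and $O(\sqrt\kappa\,\Lambda^{5/2})$ sampled rounds. Summing over the $O(\Lambda)$ geometrically increasing guesses completes the proof. □

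**Remark 2** (Diverse Availability)**.** Theorem 2 holds for each availability path, including adaptively chosen ones. Suppose that, given the past, each client is available with probability at least $\nu$. The probabilities may otherwise be unknown, unequal, correlated, and time-varying. A census then lasts $O(\nu^{-1}\log(2N))$ rounds in expectation. If $K^\star\le K$ almost surely, FedHS needs $\tilde O(\sqrt\kappa+K/\nu)$ rounds in expectation.

### D. Comparison between Hidden and Known Groups

**Corollary 1** (Minimax Round Complexity)**.** *Let $K\ge2$, $N\ge K^2$, and $0\le\delta\le\beta$. Under Assumptions 1 and 2, the round complexity of instances with a $(K,\delta)$-stratification is*

$$\tilde\Theta\Big(\sqrt\kappa+\tau\big(\sqrt{\delta/\mu}+\min\{K,\sqrt\kappa\}\big)\Big)\quad\text{if the groups are hidden},$$

$$\tilde\Theta\Big(\sqrt\kappa+\tau\big(\sqrt{\delta/\mu}+1\big)\Big)\quad\text{if the groups are known}.$$

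*If $K\le\sqrt\kappa$, the round complexity of instances with $K^\star\le K$ is $\tilde\Theta(\sqrt\kappa+\tau K)$.*

*Proof.* The upper bounds for hidden groups follow from Theorem 2 and (1).

With known groups, sample one available client from each group and set $\lambda=16\max\{\delta,\mu\}$. The error of (4) is then at most $\delta\|p-a\|$, so no audit fails. The $I$ calls to Solve use $\tilde O(1+\sqrt{\delta/\mu})$ censuses and $\tilde O(\sqrt\kappa)$ sampled rounds.

The lower bounds follow from Proposition 1 and from Theorem 1 applied with $\min\{K,\lfloor\sqrt\kappa\rfloor\}$ groups. When $h=0$, Proposition 1(a) is used in place of Theorem 1. □

Up to logarithms, each hidden group costs one census, and this cost is added to the cost of optimization. When $K\le\sqrt{\delta/\mu}$, variation within the groups already forces that many censuses, so knowing the groups gives no further gain. When $K\ge\sqrt\kappa$, hidden groups give no worst-case gain over waiting for every client, even if the members of each group are identical.

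## V. Label Distribution Skew

Under label skew, the clients need not form groups at all. With $L$ labels, the expected losses have the form $f_n=\sum_{l=1}^L\Pi_{nl}\,\varphi_l$. Here row $\Pi_n$ of the matrix $\Pi$ is the label distribution of client $n$, and $\varphi_l$ is the expected loss on label $l$. The clients in [3] report $\Pi_n$. We assume that the server knows only $L$, and we replace strata by calibration weights [19].

**Proposition 2** (Label Skew)**.** *Let Assumptions 1 and 2 hold, and let $2\le L\le\sqrt\kappa$. Suppose that in every round, $\frac1N\sum_n\Pi_n$ lies in the affine hull of $\{\Pi_n:n\in\mathcal A_t\}$. Then (2) can be achieved in $O((\sqrt\kappa+\tau L)\Lambda^2)$ rounds, with at most $L$ clients in each sampled round. For $N\ge L^2$, this is optimal up to logarithms.*

*Proof.* Run the outer loop once, with $\lambda=\mu L^2$. Keep a list of linearly independent vectors in the column space of $\Pi$, starting with the all-ones vector $\mathbf 1$. In a sampled round, choose real weights $q$ supported on $\mathcal A_t$ such that $\langle q-\mathbf 1/N,\xi\rangle=0$ for every listed $\xi$. Such weights exist by the affine hull condition. There are at most $L$ equations, so some solution has at most $L$ nonzero entries. Replace the average in (4) by $\sum_nq_nr_n$.

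At a failure, Lemma 2 gives a step whose error $e=\sum_n(q_n-1/N)r_n$ is nonzero. A census at that step reveals $\xi=(\langle e,r_n\rangle)_{n\in\mathcal N}$, which lies in the column space of $\Pi$. Since $\langle q-\mathbf 1/N,\xi\rangle=\|e\|^2\ne0$, it is independent of the list, and we append it. Thus there are at most $L-1$ failures.

Correctness follows as in Theorem 2. There are $O(L\Lambda)$ calls to Solve, each with $O(\Lambda)$ censuses and $O(\Lambda\sqrt\kappa/L)$ sampled rounds.

For optimality, take the instances of Theorem 1 with $K=L$ and those of Proposition 1(a), (b). They have at most $L$ distinct losses, each held by an available client in every round. They are therefore special cases in which every $\Pi_n$ is a standard basis vector. □

## VI. Conclusion

We determined, up to logarithmic factors, the number of rounds needed to remove system induced bias when the groups are hidden and availability within a group is arbitrary. The optimal rate is $\sqrt\kappa+\tau K^\star$, and FedHS attains it without estimating availability probabilities or collecting data statistics.

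Our results assume exact local losses and gradients, whereas [3] allows mini-batch noise. FedHS also contacts every client during its censuses and stores per-client gradients, and the lower bounds use high dimension. The optimal rate with noisy gradients, and with populations too large for a census, remains open.

## Appendix

We take $\omega_0=0$. We first build a family of losses on trees, and then specialize it.

### A. Lemmas

Consider a finite rooted tree with root $o$. Name each edge by its lower endpoint $v$, and write $v^-$ for the parent of $v$. Client $n$ holds a set $\mathcal E_n$ of edges, no two of which share a node.

Fix $H>0$ and positive integers $m,\ell$ with $64\mu m\ell^2\le H$. Put

$$\alpha=2\mu(\ell+1),\qquad b=2m\alpha,\qquad c=\frac1{16(\ell+1)},\qquad R=\frac{3H}\mu.$$

Give each node $v$ its own block of $D$ coordinates. Let $u_v$ be supported on that block, with independent uniform entries $\pm D^{-1/2}$. These vectors are independent and orthonormal. Define

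$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad z_v(x)=\langle u_v,\rho(x)\rangle,$$

so that $\|z(x)\|\le\|\rho(x)\|\le R$. The losses are

$$f_n(x)=g_{\mathcal E_n}(z(x))-\alpha z_o(x)+\mu\|x\|^2,$$

$$g_{\mathcal E}(z)=\max_{y\in[0,b]^{\mathcal E},\ \|y\|\le b\sqrt\ell}\ \sum_{v\in\mathcal E}\Big(y_v(z_{v^-}-z_v-c)-\frac{y_v^2}{2H}\Big).\tag{10}$$

Note that $g_{\mathcal E}\ge0$ and $F(0)=0$. Call edge $v$ *slack* at $z$ if $z_{v^-}-z_v\le c$. The maximizer in (10) vanishes on slack edges. Deleting them therefore changes neither the value nor the gradient at $z$.

**Lemma 4** (Regularity)**.** *Each $f_n$ is $\mu$-strongly convex and $3H$-smooth.*

*Proof.* Since the edges in $\mathcal E_n$ are disjoint, the map $z\mapsto(z_{v^-}-z_v)_{v\in\mathcal E_n}$ has norm at most $\sqrt2$. Hence $g_{\mathcal E_n}(z)-\alpha z_o$ is convex and $2H$-smooth. Its Lipschitz constant is at most $\sqrt2\,b\sqrt\ell+\alpha\le16\mu m\ell^{3/2}\le H$.

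With $s=(1+\|x\|^2/R^2)^{-1/2}$, the Jacobian of $\rho$ is $sI-s^3xx^\top/R^2$, which has norm at most one. Its derivative in a unit direction has norm at most

$$3s^3\|x\|/R^2+3s^5\|x\|^3/R^4\le6s^2\|x\|/R^2\le3/R.$$

Since $3H/R=\mu$, the composed function $f_n-\mu\|\cdot\|^2$ is $(2H+\mu)$-smooth. At any $x'$, it is at least its tangent at $x$ minus $\frac\mu2\|x'-x\|^2$. Adding $\mu\|\cdot\|^2$ and using $3\mu\le H$ proves the claim. □

**Lemma 5** (Gap)**.** *Let $P$ be a path of $\ell$ edges from $o$ to a node $v^\circ$, with its edges partitioned into $P_1,\dots,P_m$. Say that an edge leaves $P$ if only its upper endpoint is on $P$. Suppose that there are disjoint client sets $C_1,\dots,C_m$ such that:*

- *each $C_i$ has at least $N/(2m)$ members, who hold all of $P_i$ and no edge leaving $P$;*
- *there are at most $N/(16m)$ other clients, each holding at most one edge leaving $P$.*

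*Then $|z_{v^\circ}(x)|\le c/2$ implies $F(x)-F(\omega^\star)\ge\frac12(F(0)-F(\omega^\star))$.*

*Proof.* For clients in $C_i$, use the feasible point of (10) with $y_v=\alpha N/|C_i|\le b$ on $P_i$ and $y_v=0$ elsewhere. The differences telescope along $P$, which gives

$$F(x)\ge\alpha(z_o-z_{v^\circ}-\ell c)-\frac{\ell\alpha b}{2H}-\alpha z_o\ge-\alpha(\ell+1)c-\frac{\ell m\alpha^2}H\ge-\frac\alpha8.$$

Now let $x^\circ$ be the sum of the $u_v$ over the $\ell+1$ nodes of $P$. Since $R^2\ge4(\ell+1)$, the vector $z(x^\circ)$ equals a constant in $[7/8,1]$ on $P$ and is zero elsewhere. Only edges leaving $P$ can fail to be slack, and each contributes at most $b$ to (10). Thus

$$F(\omega^\star)\le F(x^\circ)\le\frac b{16m}-\frac{7\alpha}8+\mu(\ell+1)=-\frac\alpha4.$$

It follows that $F(x)\ge F(\omega^\star)/2$, which is the claim. □

We next define the *pruned run* of an algorithm, together with sets $V_t$ of revealed nodes. Let $V_0=\{o\}$. In round $t$, each client $n$ starts with its own set $W=V_{t-1}$. When it queries $x$, it adds to $W$ every $v\in\mathcal E_n$ with $v^-\in V_{t-1}$ and $|z_{v^-}(x)|>c/2$. The query is then answered with $\mathcal E_n\cap W$ in place of $\mathcal E_n$. The set $V_t$ is the union of the final sets $W$.

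By construction, $V_t$ is closed under taking parents. Each new node is a child of a node in $V_{t-1}$, through an edge held by a client in $\mathcal A_t$. At most $4R^2/c^2$ coordinates of $z(x)$ exceed $c/2$ in absolute value, and each of them reveals at most one child. Hence

$$|V_t|\le1+4NBtR^2/c^2.\tag{11}$$

**Lemma 6** (Pruning)**.** *Fix $T$ and let $D$ be sufficiently large. With probability at least $9/10$, the pruned and true runs coincide for $T$ rounds, and $|z_v(\omega_T)|\le c/2$ for all $v\notin V_T$.*

*Proof.* Fix a node $v\neq o$ and the algorithm's random seed. A pruned answer depends only on the vectors indexed by the querying client's set $W$. Consequently, a query made while $v\notin W$ equals the corresponding query of the pruned run with $u_v$ replaced by zero. That query is independent of $u_v$. The same holds for the output when $v\notin V_T$.

For a point $x$ independent of $u_v$, Hoeffding's inequality gives

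$$\mathbb P(|z_v(x)|>c/2)\le2\exp(-Dc^2/(8R^2)).$$

Take a union bound over all nodes and at most $NBT+1$ points. For large $D$, with probability at least $9/10$, every query has $|z_v|\le c/2$ for all $v\notin W$, and the output has $|z_v|\le c/2$ for all $v\notin V_T$.

On this event, consider an omitted edge $v\in\mathcal E_n\setminus W$. We have $|z_v|\le c/2$. If $v^-\in V_{t-1}$, then $|z_{v^-}|\le c/2$, because $v$ was not added. If $v^-\notin V_{t-1}$, then $v^-\notin W$, because $\mathcal E_n$ cannot contain both $v^-$ and $v$. So again $|z_{v^-}|\le c/2$. Every omitted edge is thus slack, and all pruned answers are the true answers. □

### B. Proof of Proposition 1

(a) Two clients are always available and have the losses $\frac\mu2\|x\|^2+x_1$ and $\frac\mu2\|x\|^2-x_1$. All the others share one of these two losses and are available only at multiples of $\tau$. Here $d\equiv0$. The two possible objectives $F_+$ and $F_-$ cannot be distinguished before round $\tau$. Success on $F_\pm$ requires $F_\pm(\omega_T)<0$, while $F_++F_-\ge0$. Hence one of the two success probabilities is at most $1/2$.

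(b) Let $H=\beta/3$, $m=2$, and $\ell=\lfloor\sqrt{\kappa/384}\rfloor$, which we may assume is positive. Let the tree be a path of $\ell$ edges. Give the odd edges to $\lceil N/2\rceil$ clients and the even edges to the rest, and make everyone always available. The two halves form a $(2,0)$-stratification. If $T<\ell$, the last node is not in $V_T$. By Lemmas 5 and 6, the algorithm then succeeds with probability at most $1/10$.

(c) Use the same path with $H=\delta/3$ and $\ell=\lfloor\sqrt{\delta/(384\mu)}\rfloor$, again assumed positive. Make the second half available only at multiples of $\tau$. All losses are convex and $\delta$-smooth, so $d\le\delta$. Each even edge is revealed at a different multiple of $\tau$. The last node is therefore not in $V_T$ when $T<\tau\lfloor\ell/2\rfloor$, and we conclude as in (b). □

### C. Proof of Theorem 1

Take $H=\beta/3$ and $\ell=hm$, so that $R=\kappa$. Since $64m^2h\le K\le\sqrt\kappa$, we have $192m\ell^2\le\kappa$, which is the required condition $64\mu m\ell^2\le H$. By Lemma 4, Assumption 1 holds.

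**The tree.** Draw independent uniform strings $s_1,\dots,s_h\in\{0,1\}^m$. Stage $j$ is a complete binary tree of depth $m$, whose non-root nodes are $(j,w)$ for binary strings $w$ with $1\le|w|\le m$. The root of stage $1$ is $o$, and the root of stage $j+1$ is the leaf $(j,s_j)$. Let $P$ be the path from $o$ to $v^\circ=(h,s_h)$.

For $\zeta\in\{0,1\}$, let $\mathcal E(j,i,\zeta)$ be the set of edges $(j,w)$ with $|w|=i$ and last bit $\zeta$. Call $\zeta$ *correct* for $(j,i)$ if it equals the $i$-th bit of $s_j$.

**The groups.** There is a group $(i,k)$ for each $1\le i\le m$ and $1\le k\le h+1$, giving $m(h+1)\le K$ groups. A member of group $(i,k)$ holds:

- $\mathcal E(j,i,\zeta)$ with the correct $\zeta$, in every stage $j<k$;
- $\mathcal E(k,i,\zeta)$ with the incorrect $\zeta$, if $k\le h$;
- no edges in stages after $k$.

These edges are disjoint because $m\ge2$. Call group $(i,h+1)$ a *core* and the other groups *decoys*. Core $i$ holds every edge of $P$ at depth $i$ of its stage, and no edge leaving $P$. A decoy holds exactly one edge leaving $P$.

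**The clients.** Split the clients into $m$ fixed families, each of size at least $\lfloor N/m\rfloor$. Let $X=\lceil N/K\rceil$, so that $h\le X\le2N/K$. In family $i$, fix for each $j\le h$ two blocks $Z_{ij}^0$ and $Z_{ij}^1$ of $X$ clients each, and one further client $n_{ij}$, all disjoint. This uses at most $3hX\le N/(4m)$ clients, leaving at least $N/(2m)$. Assign the family to groups as follows.

- Client $n_{ij}$ and the whole block $Z_{ij}^\zeta$ with incorrect $\zeta$ join group $(i,j)$.
- In the block $Z_{ij}^\zeta$ with correct $\zeta$, the $k$-th client joins group $(i,k)$ for each $j<k\le h$. The rest of this block, which includes its first client, joins the core.
- All remaining clients join the core.

Each decoy has between $X$ and $2X$ members, so the decoys have at most $2mhX\le N/(16m)$ members in total. Each core has at least $N/(2m)\ge N/K$ members. The hypotheses of Lemma 5 hold with the cores as the sets $C_i$.

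**The availability.** Period $j\le h$ consists of rounds $(j-1)\tau+1,\dots,j\tau$. Everyone is available in its last round. In its other rounds, the available clients of family $i$ are

$$Z_{ij}^0\cup Z_{ij}^1\cup\{n_{ik}:k<j\}.$$

After period $h$, everyone is always available. This sequence satisfies Assumption 2 and does not depend on the strings.

Every group is represented in every round of period $j$. Group $(i,k)$ is represented by $n_{ik}$ if $k<j$, by the incorrect block if $k=j$, and by the correct block if $k>j$. This proves property 1.

**The strings stay hidden.** Define the *truncated run* as the pruned run in which, during each period $j$, all edges of stages after $j$ are deleted. We claim that in this run, $V_{j\tau-1}$ is determined by the vectors $u_v$, the random seed, and $s_1,\dots,s_{j-1}$. It suffices to check that the edges held by available clients up to that round depend only on $s_1,\dots,s_{j-1}$.

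First consider a period $j'<j$. The only clients whose groups can depend on later strings than $s_{j'}$ are those in blocks $Z_{ik}^\zeta$ with $k>j'$. Their groups have second index at least $k$, so in either case they hold the correct edges in all stages up to $j'$. Thus all undeleted edge sets depend only on $s_1,\dots,s_{j'}$.

Next consider period $j$ before its last round. A member of $Z_{ij}^\zeta$ holds the correct edges in the stages before $j$, and it holds $\mathcal E(j,i,\zeta)$ *whether or not $\zeta$ is correct*. The edges of $n_{ik}$ with $k<j$ depend only on $s_1,\dots,s_k$. This proves the claim.

The leaf $(j,s_j)$ can belong to $V_{j\tau}$ only if its parent belongs to $V_{j\tau-1}$. This parent is uniform among $2^{m-1}$ nodes and independent of $V_{j\tau-1}$. Since $1/c\le3\sqrt\kappa$, the bound (11) gives $|V_{j\tau-1}|\le37NBh\tau\kappa^3$. Using $h^2\le\kappa$, the truncated run satisfies

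$$\mathbb P\big((j,s_j)\in V_{j\tau}\text{ for some }j\le h\big)\le74NB\tau\kappa^4\,2^{-m}<\tfrac1{10}.$$

Outside this event, the root of stage $j+1$ is not revealed during period $j$. No deleted edge could then have entered any set $W$. By induction on the rounds, the truncated and pruned runs coincide, and $v^\circ\notin V_{h\tau}$.

Apply Lemma 6 conditionally on the strings. With probability at least $4/5$, the true output satisfies $|z_{v^\circ}(\omega_{h\tau})|\le c/2$, and Lemma 5 gives the inequality in property 2. By averaging, the same probability bound holds for some fixed choice of the strings and vectors. □
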